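# An α-free characterization of α-well-posedness for parametric quasivariational inequalities defined by bifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Fang and Huang characterized the α-well-posedness of parametric quasivariational inequalities, for a fixed α, by the diameters of the sets of α-approximate solutions. We strengthen their theorem for lower semicontinuous bifunctions that are positively homogeneous of degree $\rho\in(0,2)$. Their four assumptions on the constraint map are replaced by one weaker, tangential condition. Under an additional drop condition, one family of smaller sets, not involving α, characterizes α-well-posedness of the Stampacchia problem for all $\alpha>0$ at once. The drop condition is necessary for this if the constraint map is convex-valued, closed and lower semicontinuous, and some continuous problem with this map is well-posed for a positive α. For uniformly continuous operators and convex-valued constraint maps on the whole space, it can be replaced by a Lipschitz constant $L<1$ for the constraint map, but not by $L=1$.

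**AMS subject classifications**: 49J40, 49K40, 46B20

**Key words**: Parametric quasivariational inequalities, α-well-posedness, metric characterizations, bifunctions, drops, uniform convexity

## 1. Introduction

A minimization problem is well-posed in the sense of Tykhonov [19] if it has one minimizer and all minimizing sequences converge to it. Furi and Vignoli [8] described well-posedness through the size of the sets of approximate minimizers, and Lucchetti and Patrone [15] carried the notion over to variational inequalities. Lignola and Morgan [13] (see also [4]) introduced α-well-posedness, where the error is measured by Fukushima's gap function [7] with regularization parameter α. Lignola [12] treated quasivariational inequalities, and Fang and Hu [6] treated inequalities defined by bifunctions.

Hu, Fang and Huang [9] combined these settings. By their Theorem 1, a parametric quasivariational inequality is α-well-posed exactly when its sets of α-approximate solutions are nonempty and have diameters tending to zero. They assume that the bifunction is continuous and homogeneous, and that the constraint map is convex-valued, $(s,w)$-closed, lower semicontinuous and $(s,w)$-subcontinuous.

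Related results cover further classes of quasivariational inequalities [16, 20], systems [3], vector problems [1, 10] and quasi-variational-hemivariational inequalities [14]. More recent diameter characterizations, for fixed constraint sets, are due to Sofonea and Xiao [18] and to Dey and Reich [5]. As far as we know, this literature does not settle two questions about the theorem of [9]. Which constraint maps make the characterization valid? When does the test for one α decide well-posedness for all α?

The second question is easy for feasible points and convex constraints, where regularized gap functions with different parameters are compared by a well-known rescaling (see [11] for a version in optimization). Approximate solutions of a quasivariational inequality, however, are only nearly feasible. What then matters is the *drop* $\operatorname{conv}(\{x\}\cup C)$ spanned by a nearly feasible point $x$ and its constraint set $C$. Rolewicz [17] characterized uniform convexity by the size of the part of such a drop lying outside the unit ball, and our drop condition is modelled on his.

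In this paper we prove the characterization of [9] under a tangential condition (T). Under (T) and a drop condition (D), we prove that a weaker test, which does not involve α, gives α-well-posedness for every α. Uniform regularity of the data can be used in place of (D). Section 3 treats unique solutions and Section 4 treats well-posedness in the generalized sense. Section 5 shows that (T) and (D) are necessary, under the assumptions stated there. In particular, for moving unit balls, well-posedness is always independent of $\alpha>0$ exactly when the space is uniformly convex. For Minty problems we prove only the characterizations with fixed α.

## 2. Preliminaries and notations

Throughout, $K$ is a nonempty closed subset of a real Banach space $X\ne\{0\}$, $P$ is a metric space, $S:P\times K\to2^K$, and $0<\rho<2$. Every bifunction $h:P\times K\times X\to\bar R$ is assumed to satisfy
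$$h(q,x,tw)=t^\rho h(q,x,w),\quad \forall t>0.$$
Continuity and semicontinuity are joint in all variables and refer to the norm. Closed balls are written $B(x,r)$, the closed unit ball is $B_X$, and $d(x,\emptyset)=+\infty$. We write $\mu$ for the Kuratowski measure of noncompactness and $\mathcal H$ for the Hausdorff distance.

The Stampacchia and Minty problems of [9] are

$$SQVI_p(h,S):\quad\text{find }x\in S(p,x)\text{ with } h(p,x,x-y)\le0,\ \forall y\in S(p,x),$$
$$MQVI_p(h,S):\quad\text{find }x\in S(p,x)\text{ with } h(p,y,x-y)\le0,\ \forall y\in S(p,x).$$

Their solution sets are $S_p$ and $M_p$. Given a sequence $(p_n,x_n)$ in $P\times K$, we abbreviate $C_n=S(p_n,x_n)$. The sequence is *asymptotically feasible at $p$* if $p_n\to p$ and $d(x_n,C_n)\to0$.

**Definition 1** (see [9]). *Let $\alpha\ge0$. A sequence $\{x_n\}\subset K$ is α-approximating for $SQVI_p(h,S)$ if there are $p_n\to p$ and positive $\epsilon_n\to0$ with*
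$$d(x_n,C_n)\le\epsilon_n,\qquad h(p_n,x_n,x_n-y)\le\frac\alpha2\|x_n-y\|^2+\epsilon_n,\quad\forall y\in C_n.\tag{1}$$
*For $MQVI_p(h,S)$, use $h(p_n,y,x_n-y)$ in (1).*

*A problem is α-well-posed if it has a unique solution and all α-approximating sequences converge to it. It is α-well-posed in the generalized sense if it has a solution and each α-approximating sequence has a subsequence converging to a solution. The family has either property if the problem has it for every $p\in P$.*

For $\tau>0$ put
$$T^S_{p,\alpha}(\tau)=\bigcup_{q\in B(p,\tau)}\Big\{x\in K: d(x,S(q,x))\le\tau,\ h(q,x,x-y)\le\frac\alpha2\|x-y\|^2+\tau,\ \forall y\in S(q,x)\Big\},$$
and define $T^M_{p,\alpha}(\tau)$ in the same way with $h(q,y,x-y)$. The sets in [9] have three tolerances and increase with each of them, so nothing is lost by making the tolerances equal. Our α-free sets are
$$U_p(\tau)=\bigcup_{q\in B(p,\tau)}\Big\{x\in K: d(x,S(q,x))\le\tau,\ h(q,x,x-y)\le\tau(1+\|x-y\|^2),\ \forall y\in S(q,x)\Big\}.$$
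They contain $S_p$, and
$$U_p(\tau)\subset T^S_{p,\alpha}(\tau)\quad\text{for }0<\tau\le\alpha/2.\tag{2}$$

**Definition 2.** *Let $A(\tau)\subset K$ increase with $\tau>0$. We say that $A$ passes the diameter test [resp. the μ-test] if every $A(\tau)$ is nonempty and $\operatorname{diam}A(\tau)\to0$ [resp. $\mu(A(\tau))\to0$] as $\tau\to0$. An $A$-sequence is a sequence with $x_n\in A(\tau_n)$ for some $\tau_n\to0$.*

Thus the α-approximating sequences are the $T^S_{p,\alpha}$-sequences [resp. the $T^M_{p,\alpha}$-sequences].

**Definition 3.** *The map $S$ satisfies **(T)** at $p$ if, whenever $(p_n,x_n)$ is asymptotically feasible at $p$ and $x_n\to x$, we have $x\in S(p,x)$ and*
$$\liminf_{t\downarrow0}\ \liminf_{n\to\infty}\frac{d(x+t(y-x),C_n)}t=0,\quad\forall y\in S(p,x).\tag{3}$$

For a constant map, (3) says that the constraint set lies in $x$ plus its contingent cone at $x$. This is the pseudoconvexity of sets considered in [2].

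**Remark 1.** If $S$ is convex-valued and lower semicontinuous and has a norm-closed graph, then (T) holds at every $p$. Indeed, closedness gives $x\in S(p,x)$, and the other two properties make the inner limit in (3) zero for each $t\in(0,1]$. In particular, the assumptions of [9, Theorem 1] imply (T).

For $x\in X$ and $C\subset X$ let
$$\kappa(x,C)=\sup\{\|z-x\|:\ z\in[x,y]\setminus C,\ y\in C\},$$
with $\sup\emptyset=0$. For convex $C$, this is the radius about $x$ of $\operatorname{conv}(\{x\}\cup C)\setminus C$.

**Definition 4.** *The map $S$ satisfies the drop condition **(D)** at $p$ if $\kappa(x_n,C_n)\to0$ whenever $(p_n,x_n)$ is asymptotically feasible at $p$ and $\{x_n\}$ has no convergent subsequence.*

**Definition 5.** *The pair $(h,S)$ satisfies **(R)** if $h$ is real-valued, $S$ is convex-valued, and one of the following holds for all values of the variables. Here $0\le L<1$, and $\omega$ is nondecreasing with $\omega(0)=\omega(0^+)=0$.*

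*(R1) $|h(q,x,w)-h(q,x,w')|\le\omega(\|w-w'\|)$ for $w,w'\in B_X$.*

*(R2) $K=X$, $S(q,x)=m(q,x)+C(q)$, $\|m(q,x)-m(q,x')\|\le L\|x-x'\|$, and*
$$|h(q,x,w)-h(q,x',w)|\le\omega(\|x-x'\|)\|w\|^\rho.$$

*(R3) $K=X$, $\rho=1$, $h(q,x,w)=\langle F(q,x),w\rangle$ with $F:P\times X\to X^*$, and*
$$\|F(q,x)-F(q,x')\|\le\omega(\|x-x'\|),\qquad\mathcal H(S(q,x),S(q,x'))\le L\|x-x'\|.$$

No boundedness of the data is required in (R2) or (R3). The first lemma is the standard argument going back to [8].

**Lemma 1.** *Let the sets $A(\tau)$ of Definition 2 be nonempty.*

*(i) $A$ passes the diameter test if and only if all $A$-sequences converge to the same point.*

*(ii) $A$ passes the μ-test if and only if each $A$-sequence has a convergent subsequence.*

**Proof.** (i) If the test is passed, $A$-sequences are Cauchy, and the distance between any two of them tends to zero. If it is not, there are $c>0$ and $u_n,v_n\in A(1/n)$ with $\|u_n-v_n\|\ge c$.

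(ii) An $A$-sequence lies eventually in each $A(\tau)$. Hence it is totally bounded if the test is passed. If the test is not passed, there is $c>0$ such that no $A(1/n)$ is covered by finitely many balls of radius $c$. We can then choose inductively $x_n\in A(1/n)$ at distance at least $c$ from its predecessors. □

As in [9], $h$ is *subodd* if $h(q,x,w)\ge-h(q,x,-w)$, and *pseudomonotone* if $h(q,x,y-x)\ge0$ implies $h(q,y,x-y)\le0$.

**Lemma 2.** *Let $S$ satisfy (T) at $p$, let $\alpha\ge0$, and let $x_n\to x$.*

*(i) If $h$ is lower semicontinuous and $\{x_n\}$ is α-approximating for $SQVI_p(h,S)$, then $x\in S_p$.*

*(ii) If $h$ is subodd, pseudomonotone, and either lower or upper semicontinuous, and $\{x_n\}$ is α-approximating for $MQVI_p(h,S)$, then $x\in M_p$.*

**Proof.** By (T), $x\in S(p,x)$. Fix $y\in S(p,x)$. By (3) we can choose $t_k\in(0,1/k)$, increasing indices $n_k$, and $y_k\in C_{n_k}$ with
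$$\|x+t_k(y-x)-y_k\|<\frac{t_k}k,\qquad\|x_{n_k}-x\|\le\frac{t_k}k,\qquad\epsilon_{n_k}\le t_k^2.$$
Then $y_k\to x$ and $w_k:=(x_{n_k}-y_k)/t_k\to x-y$. Put $u_k=x_{n_k}$ in case (i) and $u_k=y_k$ in case (ii). By (1) and homogeneity,
$$h(p_{n_k},u_k,w_k)\le t_k^{2-\rho}\Big(\frac\alpha2\|w_k\|^2+1\Big)\to0.\tag{4}$$
If $h$ is lower semicontinuous, then $h(p,x,x-y)\le0$, which proves (i).

In case (ii) we claim that $h(p,x,y-x)\ge0$. For lower semicontinuous $h$, apply suboddness to the inequality just obtained. For upper semicontinuous $h$, suboddness and (4) give $\liminf_k h(p_{n_k},u_k,-w_k)\ge0$, and the claim follows. Pseudomonotonicity now yields $h(p,y,x-y)\le0$. □

The next two lemmas remove α from an approximating sequence.

**Lemma 3.** *If (1) holds and $\kappa_n:=\kappa(x_n,C_n)\to0$, then a tail of $\{x_n\}$ is a $U_p$-sequence.*

**Proof.** Choose $t_n\in(0,1]$ with $t_n\to0$, $\kappa_n/t_n\to0$ and $\epsilon_n/t_n^\rho\to0$. Let $y\in C_n$ and $r=\|x_n-y\|$.

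If $t_nr>\kappa_n$, then $x_n+t_n(y-x_n)\in C_n$ by the definition of $\kappa$. Using this point in (1), we get
$$h(p_n,x_n,x_n-y)\le\frac\alpha2t_n^{2-\rho}r^2+\frac{\epsilon_n}{t_n^\rho}.$$
If $t_nr\le\kappa_n$, then (1) gives $h(p_n,x_n,x_n-y)\le\frac\alpha2(\kappa_n/t_n)^2+\epsilon_n$. Both bounds are at most $\tau_n(1+r^2)$, with $\tau_n\to0$ independent of $y$. □

**Lemma 4.** *If (1) and (R) hold, there is a $U_p$-sequence $\{x_n'\}$, defined for large $n$, with $\|x_n'-x_n\|\to0$.*

**Proof.** Choose $\bar x_n\in C_n$ with $e_n:=x_n-\bar x_n\to0$. Choose $t_n\in(0,1]$ with $t_n\to0$, $e_n/t_n\to0$ and $\epsilon_n/t_n^\rho\to0$. Put
$$z_n=\bar x_n+e_n/t_n,\qquad\sigma_n=\|z_n-x_n\|\to0.$$
For $y\in C_n$, the point $\tilde y=\bar x_n+t_n(y-\bar x_n)$ belongs to $C_n$, and $x_n-\tilde y=t_n(z_n-y)$. So (1) gives
$$h(p_n,x_n,z_n-y)\le\gamma_n(1+\|z_n-y\|^2),\quad\forall y\in C_n,\tag{5}$$
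where $\gamma_n=\max\{\alpha t_n^{2-\rho}/2,\ \epsilon_n/t_n^\rho\}\to0$. Below, $n$ is large, and we use
$$1+\|w'\|^2\le3(1+\|w\|^2)\quad\text{if }\|w-w'\|\le1.\tag{6}$$

*Case (R1).* Take $x_n'=x_n$. For $y\in C_n$ put $w=x_n-y$ and $w'=z_n-y$. After division by $1+\|w\|$, both vectors lie in $B_X$. Hence
$$|h(p_n,x_n,w)-h(p_n,x_n,w')|\le(1+\|w\|)^\rho\omega(\sigma_n)\le2\omega(\sigma_n)(1+\|w\|^2).$$
By (5) and (6), $h(p_n,x_n,w)\le(3\gamma_n+2\omega(\sigma_n))(1+\|w\|^2)$.

*Case (R2).* The contraction principle gives $x_n'$ with
$$x_n'-m(p_n,x_n')=z_n-m(p_n,x_n),\qquad\|x_n'-x_n\|\le\frac{\sigma_n}{1-L}.$$
Then $x_n'-S(p_n,x_n')=z_n-C_n$, so $d(x_n',S(p_n,x_n'))\to0$. For $w\in z_n-C_n$, (5) gives
$$h(p_n,x_n',w)\le\big(\gamma_n+\omega(\|x_n'-x_n\|)\big)(1+\|w\|^2).$$

*Case (R3).* Fix $L<L_1<L_2<1$. Put $\xi_n=F(p_n,x_n)$ and choose a unit vector $u_n$ with $\langle\xi_n,u_n\rangle\ge L_2\|\xi_n\|$. Define
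$$s_n=\frac{L_1\sigma_n}{L_2-L_1},\qquad x_n'=z_n-s_nu_n,\qquad\Delta_n=\sigma_n+s_n.$$
Then $\|x_n'-x_n\|\le\Delta_n\to0$ and $L_1\Delta_n=L_2s_n$. Also $d(x_n',S(p_n,x_n'))\le\epsilon_n+2\Delta_n$.

Given $y'\in S(p_n,x_n')$, choose $y\in C_n$ with $\|y-y'\|\le L_1\Delta_n$. Then
$$\langle\xi_n,x_n'-y'\rangle\le\langle\xi_n,z_n-y\rangle-L_2s_n\|\xi_n\|+L_1\Delta_n\|\xi_n\|=\langle\xi_n,z_n-y\rangle.$$
The vectors $x_n'-y'$ and $z_n-y$ differ by at most $2\Delta_n$. So (5) and (6) give
$$\langle F(p_n,x_n'),x_n'-y'\rangle\le(3\gamma_n+\omega(\Delta_n))(1+\|x_n'-y'\|^2).\qquad\square$$

## 3. Metric characterizations of α-well-posedness

**Theorem 1.** *Let $h$ be lower semicontinuous and let $S$ satisfy (T) at $p$.*

*(i) For each $\alpha\ge0$, $SQVI_p(h,S)$ is α-well-posed if and only if $T^S_{p,\alpha}$ passes the diameter test.*

*(ii) Suppose also that $S$ satisfies (D) at $p$, or that $(h,S)$ satisfies (R). Then the following are equivalent:*

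* *(a) $SQVI_p(h,S)$ is α-well-posed for every $\alpha\ge0$;*
* *(b) $SQVI_p(h,S)$ is α-well-posed for some $\alpha>0$;*
* *(c) $U_p(\tau)\ne\emptyset$ for all $\tau>0$, and $\operatorname{diam}U_p(\tau)\to0$ as $\tau\to0$.*

**Proof.** (i) Since $S_p\subset T^S_{p,\alpha}(\tau)$, necessity follows from Lemma 1(i). If the test is passed, α-approximating sequences exist, and they all converge to one point $x$. By Lemma 2(i), $x\in S_p$. Every solution gives a constant α-approximating sequence, so $S_p=\{x\}$.

(ii) Clearly (a) implies (b), and (b) implies (c) by (i) and (2).

Assume (c). All $U_p$-sequences converge to one point $x$. By (2), their tails are 1-approximating, so $x\in S_p$ by Lemma 2(i). Since $S_p\subset U_p(\tau)$ for all $\tau$, we have $S_p=\{x\}$.

Let $\alpha\ge0$, and suppose that some α-approximating sequence has no convergent subsequence. By Lemma 3 under (D), or Lemma 4 under (R), its distance from a $U_p$-sequence tends to zero. It therefore converges, a contradiction. Thus every subsequence of an α-approximating sequence has a convergent subsequence, whose limit is $x$ by Lemma 2(i). This proves (a). □

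**Theorem 2.** *Let $h$ be subodd, pseudomonotone, and either lower or upper semicontinuous. Let $S$ satisfy (T) at $p$, and let $\alpha\ge0$. Then $MQVI_p(h,S)$ is α-well-posed if and only if $T^M_{p,\alpha}$ passes the diameter test.*

**Proof.** Repeat the proof of Theorem 1(i), using Lemma 2(ii). □

**Remark 2.** Applied at every $p$, Theorems 1(i) and 2 contain Theorems 1 and 3 of [9], by Remark 1. By (2), Theorem 1(ii) uses a weaker test than the test of [9] for any $\alpha>0$, and it yields well-posedness for all α. Condition (c) is unchanged when the norm is replaced by an equivalent one.

The first example shows that (T) is strictly weaker than the assumptions of [9].

**Example 1.** Let $K$ be convex and $S(q,x)=K\cap B(x,r(q,x))$, where $r$ is any function with $\inf r>0$. Given $x_n\to x$ and $y\in K$, the points $x_n+t(y-x_n)$ belong to $C_n$ for all small $t$. Hence (T) holds. So does (D), because $\kappa(x,S(q,x))=0$. This map need not be closed or lower semicontinuous.

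Next let $K=X$, and let $S(q,x)$ be any set containing $x$ and the spheres of radii $2^{-k}$, $k\ge1$, about $x$. Taking $t=2^{-k}/\|y-x\|$ in (3) for $y\ne x$ shows that (T) holds. These values need not be convex, closed or bounded.

The restrictions $\alpha>0$ in (b) and $\rho<2$ are needed.

**Example 2.** Let $X=K=R$, with no parameter.

For $S\equiv R$ and $h(x,w)=xw/(1+x^2)$, both (T) and (D) hold and $T^S_{p,0}(\tau)=\{0\}$. The problem is 0-well-posed, but each $U_p(\tau)$ is unbounded.

For $\rho\ge2$ and $\alpha>0$, take $S(x)=[x-1,x+1]$ and $h(x,w)=(\alpha/2+|x|)|w|^\rho$. Then $T^S_{p,\alpha}(\tau)=[-\tau,\tau]$, but there is no solution.

## 4. Metric characterizations of α-well-posedness in the generalized sense

**Theorem 3.** *Theorems 1 and 2 remain true if "α-well-posed" is replaced by "α-well-posed in the generalized sense" and the diameter is replaced by $\mu$.*

**Proof.** Fix α. If either problem is α-well-posed in the generalized sense, its sets of approximate solutions are nonempty and pass the μ-test by Lemma 1(ii). Conversely, if the test is passed, α-approximating sequences exist and each has a convergent subsequence. Its limit is a solution by Lemma 2. This gives the analogues of Theorems 1(i) and 2.

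In the analogue of Theorem 1(ii), the implications (a)⇒(b)⇒(c) follow as before. Suppose that $U_p$ passes the μ-test. By Lemma 1(ii), each $U_p$-sequence has a convergent subsequence, so $S_p\ne\emptyset$ by (2) and Lemma 2(i). By Lemma 3 or 4, an α-approximating sequence without convergent subsequences would give a $U_p$-sequence with the same property. Hence every α-approximating sequence has a convergent subsequence, whose limit lies in $S_p$ by Lemma 2(i). □

**Remark 3.** Theorem 3 contains Theorems 5 and 7 of [9], and it does not require $P$ to be finite dimensional.

## 5. Necessity of the conditions

We first show that (T) is the exact condition for the characterizations at a given parameter when $\alpha>0$.

**Theorem 4.** *Let $\alpha>0$ and suppose that (T) fails at $p$.*

*(i) There is a lower semicontinuous $h$ with values in $[0,+\infty]$ such that $T^S_{p,\alpha}$ passes the μ-test, but $SQVI_p(h,S)$ is not α-well-posed in the generalized sense.*

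*(ii) If the nonempty values of $S$ are connected and their diameters have a positive lower bound, there is a real-valued continuous $h$ such that $T^S_{p,\alpha}$ passes the diameter test, but $S_p=\emptyset$.*

**Proof.** Let $(p_n,x_n)$, with $x_n\to x$, violate (T). We may assume that all $C_n$ are nonempty.

*Step I.* We construct a continuous function $\varphi:X\to[0,\infty)$, positively homogeneous of degree $\rho$, such that
$$\limsup_n\ \sup_{z\in C_n}\Big(\varphi(x_n-z)-\frac\alpha4\|x_n-z\|^2\Big)\le0,\tag{7}$$
and such that $x\notin S_p$ whenever $h(p,x,\cdot)=\varphi$.

If $x\notin S(p,x)$, take $\varphi=0$. Otherwise (3) fails for some $y\in S(p,x)$, and $y\ne x$ since $d(x,C_n)\to0$. Put $e=(y-x)/\|y-x\|$. There are $c\in(0,1)$ and $t_0>0$ with
$$\liminf_n d(x+te,C_n)\ge2ct,\quad 0<t\le t_0.\tag{8}$$
Put $\lambda=\alpha t_0^{2-\rho}/4$, $\varphi(0)=0$, and
$$\varphi(w)=\lambda\|w\|^\rho\max\Big\{0,\ c-\Big\|\frac w{\|w\|}+e\Big\|\Big\},\quad w\ne0.$$
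Then $\varphi(x-y)>0$, which gives the second property.

Suppose that (7) fails. Along a subsequence there are $z_n\in C_n$ at which the expression in (7) is at least some $a>0$. Since $\varphi(w)\le\lambda\|w\|^\rho$, the numbers $r_n=\|x_n-z_n\|$ lie in $[(a/\lambda)^{1/\rho},t_0]$. We may assume that $r_n\to t\in(0,t_0]$. From $\varphi(x_n-z_n)>0$ we get $\|x_n+r_ne-z_n\|<cr_n$. Hence $\liminf_n d(x+te,C_n)\le ct$, contrary to (8).

*Step II.* For (i), let $Z=\{x,x_1,x_2,\dots\}$, which is compact. Put $h(q,u,w)=\varphi(w)$ if $u\in Z$, and $h(q,u,w)=+\infty$ otherwise. This function is lower semicontinuous, and $T^S_{p,\alpha}(\tau)\subset Z$. By (7), $\{x_n\}$ is α-approximating. So the μ-test is passed, although $x_n\to x\notin S_p$.

*Step III.* For (ii), put $h(q,u,w)=\|u-x\|\,\|w\|^\rho+\varphi(w)$. Since $\rho<2$,
$$\sup_{r\ge0}\Big(\|x_n-x\|r^\rho-\frac\alpha4r^2\Big)\to0.$$
Together with (7), this shows that $\{x_n\}$ is α-approximating.

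Let $\{u_n\}$ be any α-approximating sequence, with parameters $q_n$ and tolerances $\epsilon_n$. Let $3r_0>0$ be a lower bound for the diameters, and fix $r\in(0,r_0)$. For large $n$, the connected set $S(q_n,u_n)$ has points at distance less than $r$ and greater than $r$ from $u_n$. So it has a point at distance exactly $r$, and (1) gives
$$\|u_n-x\|\le\frac\alpha2r^{2-\rho}+\epsilon_nr^{-\rho}.\tag{9}$$
Letting $n\to\infty$ and then $r\to0$, we obtain $u_n\to x$. By Lemma 1(i), the diameter test is passed. Any solution would have to equal $x$, so $S_p=\emptyset$. □

We next show that (D) is exact. When it fails, any well-posed continuous family can be changed at infeasible points so that its well-posedness depends on α. The construction stays within classical quasivariational inequalities if it starts there.

**Theorem 5.** *Let $S$ be convex-valued and lower semicontinuous, with closed graph. Suppose that $\{SQVI_p(h_0,S):p\in P\}$ is $\alpha_0$-well-posed for some $\alpha_0>0$ and some real-valued continuous $h_0$. Then the following are equivalent:*

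*(i) $S$ satisfies (D) at every $p$;*

*(ii) for every real-valued continuous $h$, if all the $U_p$ pass the diameter test, then $\{SQVI_p(h,S):p\in P\}$ is α-well-posed for every $\alpha\ge0$.*

*More precisely, if (i) fails, there is a real-valued continuous $h$ with the same solutions as $h_0$ whose family is α-well-posed exactly for $\alpha<\alpha_0$. If $\rho=1$ and $h_0(q,x,w)=\langle F_0(q,x),w\rangle$ with $F_0$ continuous, then $h$ can be taken of the same form.*

**Proof.** By Remark 1 and Theorem 1, (i) implies (ii). For the converse it suffices to construct $h$ as described: its family is $\alpha_0/2$-well-posed, so all the $U_p$ pass the diameter test by Theorem 1(i) and (2).

Let (D) fail at $p$ along $(p_n,x_n)$. No subsequence of $\{x_n\}$ is totally bounded. Passing to a subsequence, indexed by $n\ge2$, we find $a,\delta>0$ with
$$\kappa(x_n,C_n)>a,\qquad\|x_n-x_k\|\ge3\delta\quad(n\ne k).$$
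No subsequence is $\alpha_0$-approximating for $h_0$. After discarding finitely many terms, we therefore have $c\in(0,\alpha_0a^2/4)$ and $y_n'\in C_n$ with
$$h_0(p_n,x_n,x_n-y_n')>\frac{\alpha_0}2\|x_n-y_n'\|^2+c.\tag{10}$$
Put $\alpha_n=(1-1/n)\alpha_0$.

*Step I: the new bifunction at $(p_n,x_n)$.* Fix $n$. There are $y\in C_n$ and $z\in[x_n,y]\setminus C_n$ with $\|z-x_n\|>a$. By convexity, $[x_n,z]$ misses $C_n$, and in particular $x_n\notin C_n$. Let $y_n$ be the first point of $[x_n,y]$ in the closed set $C_n$. Then $\ell:=\|y_n-x_n\|>a$.

Choose $\theta\in(0,1)$ with $(2-\rho)(1/\theta-1)\le1/n$. The compact segment $[x_n,x_n+\theta(y_n-x_n)]$ is disjoint from $C_n$. Strict separation and normalization give $g\in X^*$ with
$$g(y-x_n)\ge1\quad\forall y\in C_n,\qquad g(y_n-x_n)<1/\theta.$$
The function $k(r)=\frac{\alpha_0}2r^{3-\rho}$ is convex on $[0,\infty)$. Its tangent at $\ell$ is $r\mapsto Ar-B$, where $A=k'(\ell)>0$ and $B=(2-\rho)k(\ell)>0$.

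Choose $e^*\in X^*$ of norm one with $e^*(y_n-x_n)=\ell$, and put $f=Ae^*-Bg$. Then
$$f(y-x_n)\le A\|y-x_n\|-B\le k(\|y-x_n\|),\quad\forall y\in C_n,$$
$$f(y_n-x_n)>A\ell-\frac B\theta=k(\ell)-B\Big(\frac1\theta-1\Big)\ge\Big(1-\frac1n\Big)k(\ell).$$
Define
$$\varphi_n(w)=-f(w)\|w\|^{\rho-1},\qquad\psi_n(w)=-g(w)\|w\|^{\rho-1},$$
with value $0$ at $w=0$. Both functions are continuous and positively homogeneous of degree $\rho$, and both are linear if $\rho=1$. They satisfy
$$\varphi_n(x_n-y)\le\frac{\alpha_0}2\|x_n-y\|^2,\qquad\psi_n(x_n-y)>0,\quad\forall y\in C_n,\tag{11}$$
$$\varphi_n(x_n-y_n)>\frac{\alpha_n}2\|x_n-y_n\|^2>c.\tag{12}$$

*Step II: joining $h_0$ to $\varphi_n$.* For $s\in[0,1]$ and a constant $N_n\ge0$, put
$$H_n(s;q,u,w)=(1-s)h_0(q,u,w)+s\varphi_n(w)+N_ns(1-s)\psi_n(w).$$
Call $y\in S(q,u)$ a *witness* for $(s,q,u)$ if
$$H_n(s;q,u,u-y)>\max\Big\{c,\ \frac{\alpha_n}2\|u-y\|^2\Big\}.\tag{13}$$

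First consider $(q,u)=(p_n,x_n)$ and $N_n=0$. By (10) and (12), there is $s_0\in(0,1/2)$ such that $y_n'$ is a witness for $s\le s_0$ and $y_n$ is a witness for $s\ge1-s_0$. By (11), this remains true for every $N_n\ge0$. Fix $N_n$ so large that $y_n$ is also a witness for all $s\in[s_0,1-s_0]$.

Give $P\times K$ the maximum metric. We claim that a sufficiently small open ball $V_n$ about $(p_n,x_n)$, of radius less than $\delta$, has two properties:

1. every $(s,q,u)\in[0,1]\times V_n$ has a witness;
2. $\inf_{(q,u)\in V_n}d(u,S(q,u))>0$.

If the first failed for all radii, there would be triples $(s_j,q_j,u_j)\to(s,p_n,x_n)$ without witnesses. By lower semicontinuity, a witness for the limit triple is a limit of points of $S(q_j,u_j)$. These points satisfy the strict inequality (13) for large $j$, a contradiction. The second property holds because the graph of $S$ is closed and $x_n\notin C_n$.

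*Step III: definition of $h$.* Choose continuous functions $\chi_n:P\times K\to[0,1]$ that vanish outside $V_n$ and satisfy $\chi_n(p_n,x_n)=1$. Put
$$h=h_0+\sum_n\big[\chi_n(\varphi_n-h_0)+N_n\chi_n(1-\chi_n)\psi_n\big].$$
The balls $V_n$ are at mutual distance at least $\delta$, so the sum is locally finite. Thus $h$ is continuous and homogeneous. It is given by a continuous operator if $\rho=1$ and $h_0$ is.

On $V_n$ we have $h(q,u,w)=H_n(\chi_n(q,u);q,u,w)$, and elsewhere $h=h_0$. By property 2, no $V_n$ contains a feasible pair. So $h$ and $h_0$ have the same solutions at every parameter.

By (11), $\{x_n\}$ is $\alpha_0$-approximating for $SQVI_p(h,S)$. It does not converge, so the family is not α-well-posed for any $\alpha\ge\alpha_0$.

Now let $0\le\alpha<\alpha'<\alpha_0$. If $\alpha_n\ge\alpha'$ and $(q,u)\in V_n$, then (13) gives $y\in S(q,u)$ with
$$h(q,u,u-y)-\frac\alpha2\|u-y\|^2\ge\Big(1-\frac\alpha{\alpha'}\Big)h(q,u,u-y)>\Big(1-\frac\alpha{\alpha'}\Big)c.$$
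Take an α-approximating sequence $\{u_j\}$ for $h$ at any parameter, with associated parameters $q_j$. By the last inequality, the pairs $(q_j,u_j)$ eventually avoid all $V_n$ with $\alpha_n\ge\alpha'$. By property 2, they eventually avoid the finitely many remaining balls too. A tail of $\{u_j\}$ is therefore $\alpha_0$-approximating for $h_0$, and it converges to the common solution. □

**Example 3.** Let $X=K=\ell^2$, with standard basis $\{e_n\}$, and let $S\equiv C=\{y\in B_X:y_1=0\}$. This map satisfies all the assumptions of [9, Theorem 1].

For $x_n=e_1/n+e_n/2$, $n\ge2$, the segment $[x_n,0]$ meets $C$ only at $0$. Thus $\kappa(x_n,C)\ge1/2$, and (D) fails. For any $\alpha_0>0$, the operator $F_0(x)=\alpha_0x$ gives an $\alpha_0$-well-posed problem, as one sees by taking $y=0$ in (1). By Theorem 5, some variational inequality on $C$, with a continuous operator on $\ell^2$, is α-well-posed exactly for $\alpha<\alpha_0$.

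The next result shows that this cannot happen on the full ball of $\ell^2$. Its geometric content is due to Rolewicz [17], and we include the short argument.

**Corollary 1.** *Consider problems without parameter in which $K=X$, $S(x)=m(x)+B_X$ with $m:X\to X$ continuous, and $h$ is real-valued and continuous. The space $X$ is uniformly convex if and only if every such Stampacchia problem that is α-well-posed for one $\alpha>0$ is α-well-posed for all $\alpha>0$.*

**Proof.** These maps $S$ are convex-valued, lower semicontinuous and closed.

Let $X$ be uniformly convex. Let $\|z\|>1$, $y\in B_X$ and $u\in[z,y]\setminus B_X$. The segment $[z,u]$ lies in $\|z\|B_X$ and misses $B_X$. So $z/\|z\|$ and $u/\|z\|$ belong to $B_X$, and their midpoint has norm greater than $1/\|z\|$. It follows that $\kappa(z,B_X)\to0$ uniformly as $\|z\|\downarrow1$. Since $\kappa(z,B_X)=0$ on $B_X$, condition (D) holds and Theorem 1 applies.

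If $X$ is not uniformly convex, there are $\epsilon>0$ and unit vectors $u_n,v_n$ with $\|u_n-v_n\|\ge\epsilon$ and $\delta_n:=2-\|u_n+v_n\|\to0$. Put $\eta_n=3\delta_n+1/n$ and $z_n=(1+\eta_n)u_n$. For large $n$,
$$\|z_n+v_n\|\ge(1+\eta_n)(2-\delta_n)-\eta_n>2.$$
Hence $\kappa(z_n,B_X)\ge(\epsilon-\eta_n)/2$, while $d(z_n,B_X)\to0$.

Fix a unit vector $e$ and put
$$x_n=3ne,\qquad m(x)=\sum_{n\ge1}\max\{0,1-\|x-x_n\|\}(x_n-z_n).$$
Then $x_n-m(x_n)=z_n$, so (D) fails. For $h_0(x,w)=\|x\|\,\|w\|^\rho$, the origin is a solution, and the argument giving (9) shows that the problem is α-well-posed for every α. Theorem 5 now provides a problem whose well-posedness depends on $\alpha>0$. □

Finally, the bound $L<1$ in (R2) and (R3) cannot be relaxed to $L=1$, even for a Lipschitz operator in the Euclidean plane.

**Example 4.** Let $X=K=R^2$, with no parameter, and let
$$S(x)=\{\|x\|\}\times R=(\|x\|,0)+(\{0\}\times R).$$
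This map has the form required in (R2) and (R3), with $L=1$. Fix $\alpha_0>0$. For $x=(\xi,\zeta)$ put
$$b(x)=\|x\|-\xi=d(x,S(x)),\qquad c(x)=|\zeta|\min\{1,b(x)\},$$
$$a(x)=\sqrt{\alpha_0/2}\,\min\{1,\|x\|\}\,(1+c(x)),\qquad F(x)=(|\zeta|,a(x)),$$
and let $h(x,w)=\langle F(x),w\rangle$.

For $x\ne0$ we have $\|\nabla b\|^2=2b/\|x\|$ and $\zeta^2=b(\|x\|+\xi)\le2b\|x\|$. Thus $|\zeta|\,\|\nabla b\|\le2b$, and the locally Lipschitz function $c$ satisfies $\|\nabla c\|\le3$ almost everywhere. The factor $\min\{1,\|x\|\}$ is constant outside the unit disc, so $F$ is Lipschitz.

A solution must satisfy $a(x)=0$, and the origin is the only solution. For $\alpha>0$, maximizing over the line $S(x)$ gives
$$G_\alpha(x):=\sup_{y\in S(x)}\Big(\langle F(x),x-y\rangle-\frac\alpha2\|x-y\|^2\Big)=\frac{a^2}{2\alpha}-|\zeta|b-\frac\alpha2b^2.$$

Let $0<\alpha<\alpha_0$. If $\|x\|\ge1$ and $b\le1$, then $4c\le(1+c)^2$ yields
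$$G_\alpha(x)\ge\frac14\Big(\frac{\alpha_0}\alpha-1\Big)-\frac\alpha2b^2.$$
An α-approximating sequence therefore lies eventually in the unit disc. Along it, $|\zeta|b\to0$, hence $a\to0$, and the sequence tends to the origin. So the problem is α-well-posed.

On the other hand, the unbounded sequence $x_n=\big((n^3-n^{-1})/2,\ n\big)$ has $b(x_n)=1/n$, $c(x_n)=1$ and $G_{\alpha_0}(x_n)=-\alpha_0/(2n^2)$. It is $\alpha_0$-approximating, so the problem is not $\alpha_0$-well-posed.
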